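\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathfrak H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Forced Edge Singularities of Harmonic Forms on Euclidean Polyhedra and Their Effect on Finite Element Exterior Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study in what sense the topology of a polyhedral domain forces its harmonic forms to be singular. On a bounded Lipschitz polyhedron in $\R^n$ with the Euclidean metric, we prove that every nonzero harmonic form of degree $1\le k\le n-1$ contains the leading singular function of some re-entrant edge. Hence, on quasi-uniform meshes and at any fixed polynomial degree, the discrete energy of every nonzero cohomology class converges at less than second order. On three-dimensional manifold unions of cubes with uniform Kuhn meshes, the order is exactly $4/3$, with bounds independent of the Betti numbers. For lowest-order edge elements on these meshes we identify the leading error term: it is $\frac{\pi\Gamma(2/3)}{6\Gamma(1/3)}h^{4/3}$ times a positive definite matrix of edge intensities. We also show that the medium matters. On a rectilinear slab with holes, a smooth anisotropic permittivity, chosen for a given circulation class, makes the harmonic field of that class smooth up to the boundary.
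\end{abstract}

\section{Introduction}

Harmonic forms are the part of finite element exterior calculus (FEEC) that records the topology of the domain. A compatible discretization reproduces their number and their periods exactly, but it only approximates the forms themselves. This paper asks how accurate that approximation can be on a polyhedron.

The central object is a Gram matrix. Let $Hc\in\HH^k$ be the harmonic $k$-form with period vector $c\in\R^{b_k}$, let $H_hc$ be its discrete counterpart, and put
\[
 M=H^*H,\qquad M_h=H_h^*H_h .
\]
Thus $c^TMc$ is the energy of a prescribed circulation or flux. Bozorgnia, Holst, Kumar, Kungurtsev, Licht and Tsogtgerel \cite{source} treat $c$ as a controlled state, and $M$ is a coefficient in their optimality law for the actuator. On a slab with two square holes they observe that $M_h$ and the optimal periods converge at an order close to $4/3$. Their explanation is that cohomology leaves the harmonic field no way to avoid the re-entrant singularity.

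Local analysis does not give such a principle. Near an edge $e$ of opening $\omega_e>\pi$, a harmonic form satisfies
\begin{equation}\label{eq:intro}
 q=d\bigl(r^{\lambda_e}\cos\lambda_e\theta\bigr)\wedge K_e+O(1),\qquad \lambda_e=\pi/\omega_e ,
\end{equation}
and the intensity $K_e$ is allowed to vanish. We therefore ask whether there is a polyhedron with a nonzero cohomology class whose intensities all vanish. Second-order convergence would then not be excluded for that class.

Our contributions are as follows. First, no such class exists on any Euclidean Lipschitz polyhedron, in any dimension and any degree $1\le k\le n-1$ (Theorem~\ref{thm:forced}). This gives a lower bound for $M_h-M$ in every direction, on all shape-regular meshes (Theorem~\ref{thm:lower}). Second, we mark the limits of the principle. The widest edge can be inactive for every class (Example~\ref{ex:groove}), and on the slab of \cite{source} a smooth permittivity removes all singularities of any one prescribed class (Proposition~\ref{prop:medium}). Third, for manifold unions of unit cubes in $\R^3$ with uniform Kuhn meshes, and $k=1,2$, we prove
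\[
 C^{-1}\ell^{-2}h^{4/3}M\preceq M_h-M\preceq Ch^{4/3}M
\]
(Theorem~\ref{thm:rate}). Here $\ell$ is the length of the longest axis-parallel segment in the domain, and $C$ depends only on the polynomial degree. Fourth, for $k=1$ and lowest-order edge elements on the same meshes,
\begin{equation}\label{eq:kappa}
 M_h-M=\kappa\,h^{4/3}\,\mathcal K+o(h^{4/3}),\qquad
 \kappa=\frac{\pi\,\Gamma(2/3)}{6\,\Gamma(1/3)}=0.26466\ldots,
\end{equation}
where $\mathcal K$ is the Gram matrix of the edge intensities and is positive definite (Theorem~\ref{thm:leading}). Corollary~\ref{cor:control} carries these results over to optimal actuators.

We work throughout with the absolute de Rham complex and with meshes that fit the domain exactly. The metric is Euclidean except in Proposition~\ref{prop:medium} and Remark~\ref{rem:flux}.

\subsection{Related Work}

The closest results are identities of Bochner type. Costabel and Dauge \cite{CD99} showed that the curl--div and gradient energies agree on three-dimensional polyhedra for $H^1$ fields with vanishing normal or tangential trace. It follows that no nonzero harmonic field lies in $H^1$ there. Csat\'o, Dacorogna and Sil \cite[Theorem~20 and Remark~21]{CDS} proved the identity for $C^1(\overline\Omega)$ forms on polytopes of any dimension, and noted that it excludes nonzero $C^1$ harmonic forms. These statements do not locate the loss of regularity, which could a priori occur only at vertices, and they give no exponent. Cheeger \cite{Cheeger} proved that harmonic forms on piecewise flat spaces of nonnegative curvature are parallel. Theorem~\ref{thm:forced} follows his idea, with the curvature hypothesis replaced by the vanishing of one coefficient of the given form at each edge. The truncation in its proof is the standard device for removable singularities \cite{Serrin}. In three dimensions the expansion \eqref{eq:intro} is classical \cite{CD00}. Proposition~\ref{prop:medium} uses Calabi's idea \cite{Calabi} of constructing the field and its flux first and the metric afterwards.

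Upper bounds for discrete harmonic forms are given in \cite{AFW}. Demlow \cite{Demlow} proved optimality of their adaptive approximation and observed their corner singularities numerically. For a solution that is already known to be singular, planar corner errors were analyzed in \cite{Laasonen,BR}, and the limitations of isotropic refinement along edges are discussed in \cite{Apel}. We know of no earlier lower bound that applies to every cohomology class. Our computation of $\kappa$ uses integrals of discrete exponentials, a technique of Kenyon \cite{Kenyon} developed in \cite{BMS,CS}. Two-term asymptotics with Gamma factors for multivalued discrete holomorphic functions appear in Dub\'edat \cite{Dubedat}. We do not claim the discrete power function used below as new.

\section{Background on Harmonic Forms on Polyhedra}

This section fixes notation and proves the two local estimates used later, one at edges and one at lattice vertices.

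\subsection{Domains and harmonic forms}

A \textbf{lattice domain} is a connected open set $\Omega\subset\R^3$ that is the interior of a finite union of closed cubes of the unit lattice, subject to one condition. At each point of $\mathbb Z^3$, the incident cubes inside $\Omega$ must be connected through faces, and so must those outside. This says that $\overline\Omega$ is a manifold with boundary. It allows the crossed bricks, whose boundary is not a Lipschitz graph.

We call $\Omega$ \textbf{admissible} if it is a lattice domain, or a bounded connected polyhedron in $\R^n$, $n\ge2$, whose boundary is locally a Lipschitz graph. Decompose $\overline\Omega$ into unit cubes in the first case and into simplices in the second. \textbf{Faces} and \textbf{edges} are the open boundary cells of dimensions $n-1$ and $n-2$. We write $Z$ for the $(n-3)$-skeleton and $\rho=\dist(\cdot,Z)$. Near a point of an edge $e$, the domain coincides with a wedge
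\[
 \{(x,y):\ x=x_1+ix_2=re^{i\theta},\ 0<\theta<\omega_e,\ y\in\R^{n-2}\},\qquad 0<\omega_e<2\pi .
\]
The edge is \textbf{re-entrant} if $\omega_e>\pi$. In that case we put $\lambda_e=\pi/\omega_e\in(\frac12,1)$ and $S=r^{\lambda_e}\cos\lambda_e\theta$. We fix a smooth cutoff $0\le\chi_1\le1$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and set $\chi_s(t)=\chi_1(t/s)$.

The harmonic forms are
\[
 \HH^k=\{q\in L^2\Lambda^k(\Omega):\ dq=0,\ \ip{q}{d\tau}=0\ \text{for all }\tau\in H\Lambda^{k-1}(\Omega)\}.
\]
For an open set $B$, a form is \textbf{harmonic in} $\Omega\cap B$ if it is square integrable and closed there, and the last condition holds for all $\tau$ supported in $B$. Such a form extends across a face by pullback under the reflection in that face. The extension is weakly closed and coclosed, so its coefficients are harmonic functions. Hence interior estimates hold up to the faces, and on a face with normal $\nu$,
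\begin{equation}\label{eq:face}
 \nu\lrcorner q=0,\qquad q\cdot\partial_\nu q=0 .
\end{equation}
Reflection also shows that $q$ is smooth up to edges of opening $\pi/2$ or $\pi$.

We use two published results on forms that lie in the domains of both $d$ and its Hilbert adjoint $d^*$. On a bounded Lipschitz domain such forms belong to $H^{1/2}$ (\cite{MMT}; see \cite[(1.9)]{MTV}). On a bounded convex domain they belong to $H^1$ (\cite{Mitrea}; see \cite[Theorem~4.1]{MTV}).

\subsection{Edge intensities}

\begin{lemma}[Edge expansion]\label{lem:edge}
Let $D_t$ be the part of a wedge of opening $\omega$ where $r<t$ and $|y|<t$. Let $q$ be a $k$-form that is harmonic in $D_2$, with $\norm q_{L^2(D_2)}\le1$. If $\omega\le\pi$, then $q\in H^1(D_1)$. If $\omega>\pi$, there are a smooth $(k-1)$-form $K$ and a smooth $k$-form $q_0$ on the edge, both linear in $q$, such that
\[
 q=dS\wedge K+q_0+q',\qquad |q'|+r|\nabla q'|\le Cr^\gamma\quad\text{in }D_1 .
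\]
The constants $C$ and $\gamma>0$, and the bounds for $K$, $q_0$ and each of their derivatives, do not depend on $q$.
\end{lemma}

\begin{proof}
If $\omega\le\pi$, apply the result for convex domains to $q$ multiplied by a cutoff. Now let $\omega>\pi$ and $\lambda=\pi/\omega$.

Let $u$ be a form of bounded support on the infinite wedge, in the domains of $d$ and $d^*$. Mollification in $y$ preserves both domains and commutes with both operators. Write $\partial=\partial/\partial y_j$ and let $\iota$ be contraction with this vector. For mollified $u$, Cartan's formula $\partial u=d\iota u+\iota du$ gives
\[
 \norm{\partial u}^2=-\ip{\iota\partial u}{d^*u}+\ip{\iota du}{\partial u}.
\]
Thus $\norm{\partial u}\le\norm{du}+\norm{d^*u}$, and this bound survives removal of the mollifier. We apply it repeatedly to cutoffs of $q$ and of its $y$-derivatives, which are again harmonic. On a slightly smaller cylinder, $q$ is then a smooth function of $y$ with values in $L^2$ of the sector.

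Write
\[
 q=\sum_Ia_I\,dy^I+\sum_J\re(f_J\,dx)\wedge dy^J+\sum_Lb_L\,dx_1\wedge dx_2\wedge dy^L .
\]
The equations $dq=0$ and $d^*q=0$ express $\nabla_xa_I$ and $\nabla_xb_L$ linearly in terms of $y$-derivatives of the $f_J$. They also express $\bar\partial f_J$ in terms of $y$-derivatives of the $a_I$ and $b_L$. So $a_I$ and $b_L$ are smooth in $y$ with values in $H^1$, and $\bar\partial f_J$ is smooth in $y$ with values in $L^p$ for every $p<\infty$.

For $f=f_J(\cdot,y)$, put $w=x^\lambda$ and define $\tilde f$ by $f\,dx=\tilde f\,dw$. Then $\tilde f$ is square integrable on a half disc, and it is real on the diameter by \eqref{eq:face}. Extend it by Schwarz reflection. Since $|dw/dx|$ is bounded below, we have $\bar\partial\tilde f\in L^p$. For $p>2$, the Cauchy transform of $\bar\partial\tilde f$ lies in $C^{1-2/p}$. Its difference from $\tilde f$ is square integrable and holomorphic on the punctured disc, hence holomorphic on the disc. Thus $\tilde f\in C^{1-2/p}$ near $0$, and $K_J=\tilde f(0)$ is real. For large $p$,
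\[
 \re(f\,dx)=K_J\,dS+O(r^\gamma),\qquad \gamma=2\lambda-1-2\lambda/p>0 .
\]
These estimates are linear and apply to all $y$-derivatives. It follows that $K=\sum K_Jdy^J$ is smooth and that $\nabla_xa_I$ and $\nabla_xb_L$ are $O(r^{\lambda-1})$. Hence $a_I=a_I(0,y)+O(r^\lambda)$. Also $b_L=O(r^\lambda)$, because $b_L$ vanishes on the faces. This proves the bound for $q'$, with $q_0=\sum a_I(0,y)dy^I$. To bound $\nabla q'$ at $(x,y_0)$, apply interior estimates to the harmonic form $q-dS\wedge K(y_0)-q_0(y_0)$ on a ball of radius comparable to $r$.
\end{proof}

For $q\in\HH^k$ and a re-entrant edge $e$, the lemma defines the \textbf{intensity} $K_e(q)$, a smooth $(k-1)$-form on $e$. We call $e$ \textbf{active} for $q$ if $K_e(q)\not\equiv0$.

\subsection{Vertices of lattice domains}

On a lattice domain we let $r$ denote the distance to the union of the lattice lines, and we put $B_v=\Omega\cap B(v,1)$ for $v\in Z$. Every re-entrant edge has $\lambda_e=2/3$. The next lemma will show that the vertices do not affect the order of convergence.

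\begin{lemma}[Vertex bound]\label{lem:vertex}
Let $\Omega$ be a lattice domain, let $k\in\{1,2\}$, and let $q$ be a $k$-form that is harmonic in $B_v$. With an absolute constant $C$,
\begin{equation}\label{eq:pointwise}
 |q|+r|\nabla q|\le C\rho^{-7/15}r^{-1/3}\norm q_{L^2(B_v)}\qquad\text{in }\Omega\cap B(v,0.9).
\end{equation}
In particular $|K_e(q)|\le C\rho^{-7/15}\norm q_{L^2(B_v)}$ there.
\end{lemma}

\begin{proof}
We may assume that $v\in\partial\Omega$. Then $B_v$ is a cone over a topological disc $G\subset\mathbb S^2$ made of at most seven octants. The vector proxy of $q$ is the gradient of a harmonic function $\phi\in H^1(B_v)$. For $k=1$, $\phi$ satisfies the Neumann condition on the lateral boundary. For $k=2$ it is constant there, and we take the constant to be zero. We claim that in both cases every nonzero eigenvalue of the Laplacian on $G$ is at least $1/4$.

In the Dirichlet case, extend $f\in H_0^1(G)$ by zero. It vanishes on one eighth of the sphere, so Cauchy--Schwarz gives $\norm{f-\bar f}^2\ge\frac18\norm f^2$, where $\bar f$ is its mean. The spectral gap of the sphere is $2$, and the claim follows.

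In the Neumann case, let $m_i$ be the mean of $f$ on the $i$th octant, and let $V_i=\int|f-m_i|^2$ and $E_i=\int|\nabla f|^2$ on that octant. By reflection, one octant and a pair of adjacent octants both have spectral gap at least $2$. Thus $F_i=E_i-2V_i\ge0$, and for adjacent octants
\[
 \tfrac\pi2(m_i-m_j)^2\le F_i+F_j .
\]
The case of one octant is settled. Otherwise the adjacency graph of the octants is one of the following, listed with its maximal degree $\Delta$ and the first nonzero eigenvalue $\mu$ of its graph Laplacian.
\[
\begin{array}{l|cc@{\qquad\quad}l|cc}
 &\Delta&\mu& &\Delta&\mu\\ \hline
 \text{path on 2 vertices}&1&2&\text{tripod}&3&1\\
 \text{path on 3 vertices}&2&1&\text{square with a pendant vertex}&3&0.829\ldots\\
 \text{path on 4 vertices}&2&2-\sqrt2&2\times3\text{ grid}&3&1\\
 \text{square}&2&2&\text{cube minus a vertex}&3&(5-\sqrt5)/2
\end{array}
\]
The value $0.829\ldots$ is the least root of $t^3-8t^2+18t-10$. In all cases $\Delta/\mu\le4$. Therefore
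\[
 \int_G|f-\bar f|^2=\sum V_i+\tfrac\pi2\sum(m_i-\bar f)^2\le\sum V_i+4\sum F_i\le4\sum E_i ,
\]
which proves the claim.

Since $\frac15\cdot\frac65<\frac14$, every nonconstant term in the separated expansion of $\phi$ is homogeneous of degree greater than $1/5$. Hence $\int_{\Omega\cap B(v,t)}|q|^2\le t^{7/5}\norm q^2_{L^2(B_v)}$. The root mean square of $q$ on a ball of radius comparable to $\rho$ is thus at most $C\rho^{-4/5}\norm q_{L^2(B_v)}$. Lemma~\ref{lem:edge} and the interior estimates, rescaled to this ball, add the factor $(r/\rho)^{-1/3}$.
\end{proof}

\section{Domain Topology and Edge Singularities}

\subsection{Every class has an active edge}

\begin{theorem}[Forced singularity]\label{thm:forced}
Let $\Omega\subset\R^n$ be admissible and let $1\le k\le n-1$. Every nonzero $q\in\HH^k$ has an active re-entrant edge $e$. In particular, $|q|$ is comparable to $r^{\lambda_e-1}$ near some point of $e$.
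\end{theorem}

\begin{proof}
We first record that, when $n\ge3$,
\begin{equation}\label{eq:hardy}
 \int_\Omega|q|^2\rho^{-1}<\infty .
\end{equation}
On a lattice domain this follows from \eqref{eq:pointwise}. On a Lipschitz domain, $q$ extends to an element of $H^{1/2}(\R^n)$, and $Z$ lies in finitely many affine subspaces of codimension three. We apply Kato's inequality $\int_{\R^3}|f|^2/|x|\le\frac\pi2\norm{(-\Delta)^{1/4}f}^2$, see \cite{Herbst}, on the slices normal to each subspace and obtain \eqref{eq:hardy}.

Suppose that no edge is active. By Lemma~\ref{lem:edge}, $q$ is in $H^1$ outside every neighborhood of $Z$. Let $\xi\ge0$ be Lipschitz and vanish near $Z$, and for $t>0$ put
\[
 v=\xi^2\,q\,(1+t|q|^2)^{-1/2}.
\]
Test $\Delta q=0$ with $\chi_s(r)v$, where $r$ is now the distance to the $(n-2)$-skeleton. The boundary term vanishes by \eqref{eq:face}. The form $v$ is bounded, and $\nabla\chi_s(r)$ is bounded in $L^2$. The term containing this gradient is therefore at most $C\norm{\xi\nabla q}_{L^2(r<2s)}$, which tends to zero with $s$. Thus $\ip{\nabla q}{\nabla v}=0$. Differentiating $v$ and using $|q\cdot\partial_jq|\le|q||\partial_jq|$ gives
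\begin{equation}\label{eq:bochner}
 \int_\Omega\frac{\xi^2|\nabla q|^2}{(1+t|q|^2)^{3/2}}\le2\int_\Omega\frac{\xi|\nabla\xi|\,|q|\,|\nabla q|}{(1+t|q|^2)^{1/2}} .
\end{equation}

For $n=2$ we take $\xi=1$ and get $\nabla q=0$. For $n\ge3$ we use \eqref{eq:bochner} twice. Letting $t\to0$ gives the Caccioppoli inequality $\norm{\xi\nabla q}\le2\norm{\,|\nabla\xi|\,q}$. Next take $t=1$ and $\xi=\chi_\delta(\rho)$. The set $\{\delta<\rho<2\delta\}$ has volume $O(\delta^3)$, so the right side of \eqref{eq:bochner} is at most
\[
 C\delta^{1/2}\norm{\nabla q}_{L^2(\delta<\rho<2\delta)}\le C\delta^{-1/2}\norm q_{L^2(\rho<3\delta)} .
\]
This tends to zero with $\delta$, by \eqref{eq:hardy}. Again $\nabla q=0$.

So $q$ is constant, and $\nu\lrcorner q=0$ for every face normal $\nu$. These normals span $\R^n$, since $\Omega$ is bounded. As $k\ge1$, we conclude that $q=0$. The last assertion follows from $|dS\wedge K|=\lambda_er^{\lambda_e-1}|K|$.
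\end{proof}

\subsection{A quantitative form on lattice domains}

On a lattice domain, define the intensity matrix $\mathcal K$ by
\begin{equation}\label{eq:K}
 c^T\mathcal Kc=\mathcal E(q):=\sum_{e\ \text{re-entrant}}\int_e|K_e(q)|^2\,dy,\qquad q=Hc .
\end{equation}
Recall that $\ell\ge1$ is the length of the longest axis-parallel segment in $\Omega$.

\begin{proposition}[The intensities control the energy]\label{prop:intensity}
There is an absolute constant $C$ such that, on every lattice domain and for $k=1,2$,
\[
 C^{-1}\ell^{-2}M\preceq\mathcal K\preceq CM .
\]
\end{proposition}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:vertex}, because $\rho^{-14/15}$ is integrable along an edge.

For the lower bound, let $u=q_I$ be a Cartesian coefficient of $q$. It is harmonic, it vanishes on the faces normal to the axes $i\in I$, and it satisfies the Neumann condition on the other faces. Let $w\in H^1(\Omega)$ solve $-\Delta w=u$ with these mixed conditions. Integration along one axis $i\in I$ gives $\norm w\le\ell\norm{\nabla w}$, and so $\norm{\nabla w}\le\ell\norm u$. Put $A_v^2=\int_{B_v}(|\nabla w|^2+u^2)$. Then $\sum_vA_v^2\le C\ell^2\norm u^2$.

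By the De Giorgi--Moser estimate, $|w-m_v|\le CA_v$ in $\Omega\cap B(v,0.9)$. Here $m_v=0$ if a Dirichlet face touches $v$, and $m_v$ is the mean of $w$ on $B_v$ otherwise. Thus $w$ is bounded, and the Caccioppoli inequality gives
\begin{equation}\label{eq:morrey}
 \int_{\Omega\cap B(v,t)}|\nabla w|^2\le CtA_v^2\qquad(t\le1).
\end{equation}
With $\xi=\chi_\delta(\rho)\chi_s(r)$, Green's formula reads
\begin{equation}\label{eq:green}
 \int_\Omega\xi u^2=\int_\Omega\nabla\xi\cdot(u\nabla w-w\nabla u).
\end{equation}
We let $s\to0$ and then $\delta\to0$. By \eqref{eq:pointwise} and \eqref{eq:morrey}, the part containing $\nabla\chi_\delta(\rho)$ is $O(\delta^{1/5})$, uniformly in $s$. The part containing $\nabla\chi_s(r)$ tends to zero along every lattice segment near which $u$ is bounded and in $H^1$. By Lemma~\ref{lem:edge}, this leaves only the re-entrant edges with one Dirichlet face and one Neumann face.

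Cut the half of such an edge nearest to $v$ into intervals $J$ whose lengths are a small fixed fraction of their distances from $v$. Difference quotients show that $\partial_yw\in H^1$ near $J$, so $\Delta_xw\in L^2$ there. On a unit sector of opening $3\pi/2$, the mixed problem has least exponent $1/3$, and hence \cite[Chapter~4]{Grisvard}
\[
 \int_{r<s}|\nabla_xw|^2\le Cs^{2/3}\int_{r<1}\bigl(|\nabla_xw|^2+|\Delta_xw|^2\bigr).
\]
Rescale this estimate, integrate it over $J$, and use \eqref{eq:morrey}. Together with the Poincar\'e inequality in $\theta$, this gives for small $s$
\[
 \bigl\|\,|\nabla_xw|+|w|/r\,\bigr\|_{L^2(\{r<2s\}\times J)}\le Cs^{1/3}|J|^{1/6}A_v .
\]
On the same set, Lemma~\ref{lem:edge} gives $\bigl\|\,|u|+r|\nabla u|\,\bigr\|_{L^2}\le Cs^{2/3}\norm{K_e}_{L^2(J)}+O(s)$. The limiting contribution of $J$ to \eqref{eq:green} is therefore at most $C|J|^{1/6}A_v\norm{K_e}_{L^2(J)}$. The lengths $|J|$ decrease geometrically, so Cauchy--Schwarz yields $\norm u^2\le C\ell\norm u\,\mathcal E(q)^{1/2}$. It remains to sum over the three coefficients.
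\end{proof}

\subsection{What topology does not force}

Theorem~\ref{thm:forced} does not say which edge is active, and it uses the flatness of the metric. Neither restriction can simply be dropped.

\begin{example}[An inactive widest edge]\label{ex:groove}
Take a rectangular slab with one square hole. Along one outer wall, cut a shallow V-shaped groove that is symmetric about the midplane of the slab. Its apex is an edge $e$ whose opening can be any number in $(\pi,2\pi)$. Reflection in the midplane fixes a loop around the hole, so it fixes every $q\in\HH^1$. At $e$ the reflection acts by $\theta\mapsto\omega_e-\theta$, which changes the sign of $S$. Hence $K_e(q)=0$ for all $q\in\HH^1$.
\end{example}

For a permittivity tensor $\varepsilon$, the weighted space $\HH^1_\varepsilon$ consists of the curl-free fields $E$ for which $\varepsilon E$ is divergence free and tangent to the boundary.

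\begin{proposition}[A smooth medium can remove the singularities]\label{prop:medium}
Let $\Omega$ be the product of an interval with a Lipschitz polygon $D$ whose angles are $\pi/2$ or $3\pi/2$. Fix a nonzero cohomology class of degree one. There is a symmetric positive definite tensor $\varepsilon\in C^\infty(\overline\Omega)$ for which the representative of this class in $\HH^1_\varepsilon$ lies in $C^\infty(\overline\Omega)$. One can take $\varepsilon=I$ outside arbitrarily thin tubes around the re-entrant edges.
\end{proposition}

\begin{proof}
Scale so that $\Omega=D\times(0,\pi)$, with coordinates $(x,y)$. The Euclidean harmonic field $q$ of the class is the planar harmonic field of $D$. It is smooth except at the re-entrant edges, which we treat one at a time. Near such an edge,
\[
 q=\nabla\phi=\curl(\psi e_y),
\]
where $\psi=0$ on both walls and $\phi+i\psi$ is a nonconstant holomorphic function of $x^{2/3}$ that vanishes at $0$. Fix a small $r_0$ such that $q\ne0$ for $r_0\le r\le2r_0$. For $s\ll r_0$ put
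\[
 a=s^{1/2}\log(2+r^2/s^2),\qquad \tilde a=(1-\chi_{r_0}(r))\,a .
\]
The function $a$ is smooth in $x$, with $a>0$ and $\Delta a=8s^{5/2}(2s^2+r^2)^{-2}>0$. Define
\[
 E=\nabla\bigl(\chi_s(r)\phi+\tilde a\cos y\bigr),\qquad
 X=\curl\bigl(\chi_s(r)\psi e_y\bigr)+\cos y\,\nabla\tilde a-\sin y\,(\Delta\tilde a)\,e_y .
\]
Both fields are smooth up to the boundary and equal $q$ for $r\ge2r_0$. The field $E$ is curl free and lies in the given class. The field $X$ is divergence free and tangent to $\partial\Omega$. It suffices to find $\varepsilon$ with $\varepsilon E=X$. By a partition of unity, it is enough to do so locally.

For $r>2r_0$ take $\varepsilon=I$. For $r<s$ and for $2s<r<r_0$ take $\varepsilon=\operatorname{diag}(1,1,\Delta a/a)$. On $s\le r\le2s$ we have
\[
 E\cdot X=\cos^2y\,|\nabla a|^2+\sin^2y\,a\Delta a+O(s^{-5/6})\ge C^{-1}s^{-1}-Cs^{-5/6}.
\]
On $r_0\le r\le2r_0$, both $E$ and $X$ tend uniformly to $q$ as $s\to0$. So for small $s$ we have $E\cdot X>0$ near these two remaining regions, and there we take
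\[
 \varepsilon=I-\frac{EE^T}{|E|^2}+\frac{XX^T}{E\cdot X}.\qedhere
\]
\end{proof}

\begin{remark}[Flux behaves differently]\label{rem:flux}
On a Lipschitz polyhedron in $\R^3$, no smooth positive definite permeability $\mu$ makes a nonzero harmonic flux field $B$ continuous on $\overline\Omega$. Indeed $\mu^{-1}B=\nabla\phi$, with $\phi$ constant on each boundary component. So $\phi$ attains its maximum or its minimum on the wall of a cavity, and that wall has a re-entrant edge. A continuous gradient normal to both adjacent faces would vanish on the edge, contrary to Hopf's boundary lemma.
\end{remark}

\section{Discretization}

\subsection{The discrete Gram matrix}

Let $\mathcal T$ be a conforming simplicial mesh of $\Omega$. Let $V_h^\bullet$ be a standard FEEC subcomplex on $\mathcal T$, of polynomial degree at most $m$. It contains the Whitney forms, and its inclusion in the de Rham complex induces an isomorphism in cohomology \cite{AFW,Licht}. Write $q=Hc$, and let $q_h=H_hc$ be the discrete harmonic form in the same class.

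If $v\in V_h^k$ is closed and lies in this class, then $v-q$ is exact and hence orthogonal to $q$. Since $q_h$ has the least norm among all such $v$,
\begin{equation}\label{eq:pyth}
 c^T(M_h-M)c=\norm{q_h-q}^2=\min_v\norm{v-q}^2 .
\end{equation}

\subsection{Lower bounds on general polyhedra}

If $b_k>0$ for some $1\le k\le n-1$, then $\Omega$ has a re-entrant edge by Theorem~\ref{thm:forced}. Let $\lambda_*<1$ be the largest of the exponents $\lambda_e$ of the re-entrant edges.

\begin{theorem}[Saturation]\label{thm:lower}
Let $\Omega$ be admissible, let $1\le k\le n-1$, and let $b_k>0$. If $h_{\min}$ is the least diameter of a simplex of $\mathcal T$, then
\[
 M_h-M\succeq C^{-1}h_{\min}^{2\lambda_*}M .
\]
For $n\ge3$ we also have $M_h-M\succeq C^{-1}(\#\mathcal T)^{-2\lambda_*/(n-2)}M$. The constant $C$ depends only on $\Omega$, on $m$, and on the shape regularity of $\mathcal T$.
\end{theorem}

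\begin{proof}
Let $\norm q=1$. Theorem~\ref{thm:forced} gives an edge $e$ and a closed $(n-2)$-ball $B\subset e$ such that $|q|$ is comparable to $r^{\lambda-1}$ in a neighborhood of $B$, where $\lambda=\lambda_e$. The same ball serves for all nearby elements of $\HH^k$. By compactness of the unit sphere, the constants below can thus be chosen independently of $q$.

Let $T$ be a closed simplex of diameter $h_T$ containing a point $y_0\in B$. Let $P$ be the $L^2(T)$ projection of $q$ onto polynomial forms of degree $m$. Then
\[
 \norm P_{L^\infty(T)}\le C|T|^{-1/2}\norm q_{L^2(T)}\le Ch_T^{\lambda-1}.
\]
For small $t$ we have $|q|\ge C^{-1}(th_T)^{\lambda-1}$ on $y_0+t(T-y_0)$. Fix $t$, independently of $T$, so small that $|q-P|\ge h_T^{\lambda-1}$ on this set. Then
\[
 \norm{q-q_h}^2\ge C^{-1}\sum_{T\cap B\ne\emptyset}h_T^{\,n-2+2\lambda}.
\]
These simplices cover $B$, so $\sum h_T^{n-2}\ge C^{-1}$. The first bound follows from \eqref{eq:pyth} and $\lambda\le\lambda_*$. The second follows in the same way after H\"older's inequality.
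\end{proof}

\subsection{The rate on lattice domains}

The \textbf{Kuhn mesh} of size $h=1/N$ divides a lattice domain into cubes of side $h$, and each cube into six tetrahedra around its diagonal in the direction $(1,1,1)$.

\begin{theorem}[The rate $4/3$]\label{thm:rate}
Let $\Omega$ be a lattice domain and let $k\in\{1,2\}$. On the Kuhn mesh, for every $N\ge1$,
\[
 C^{-1}\ell^{-2}h^{4/3}M\preceq M_h-M\preceq Ch^{4/3}M ,
\]
where $C$ depends only on $m$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} By Proposition~\ref{prop:intensity}, it suffices to show that $h^{4/3}\mathcal E(q)\le C\norm{q-q_h}^2$. This inequality is invariant under dilation, and $N\Omega$ is a lattice domain, so we may assume that $h=1$.

Let $X_v\subset L^2(B_v)$ be the closed subspace of forms harmonic in $B_v$. Let $P_v$ be the finite-dimensional space of piecewise polynomial forms of degree $m$ on $B_v$. The sum $X_v+P_v$ is closed, so the open mapping theorem gives
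\[
 \dist(q,X_v\cap P_v)\le C\dist(q,P_v)\qquad(q\in X_v).
\]
By Lemma~\ref{lem:vertex}, the intensities on the half edges at $v$ define a bounded linear map from $X_v$ to $L^2$. This map vanishes on $X_v\cap P_v$, whose elements are bounded. Hence the $L^2$ norm of these intensities is at most $C\norm{q-q_h}_{L^2(B_v)}$. There are only finitely many vertex configurations, and summation over $v$ proves the claim.

\emph{Upper bound.} Let $T$ be a tetrahedron with barycenter $b$. Let $A_T$ be the sum of the norms $\norm q_{L^2(B_v)}$ over the corners $v$ of the unit cube containing $T$, and put $\sigma_T=\rho(b)^{-7/15}r(b)^{-1/3}A_T$. A point of $T$ at distance at least $th$ from the mesh edges has $r\ge t\,r(b)/C$ and $\rho\ge t\rho(b)/C$. At such a point \eqref{eq:pointwise} gives $|q|\le Ct^{-4/5}\sigma_T$, and this bound is integrable in $t$.

For $k=1$, it follows that a local potential of $q$ is continuous on $T$, with oscillation at most $Ch\sigma_T$. For $k=2$, the face fluxes exist and are at most $Ch^2\sigma_T$. They sum to zero, as one sees by shrinking $T$ toward $b$. The Whitney interpolant $I_hq$ is therefore well defined, closed and cohomologous to $q$, and $|I_hq|\le C\sigma_T$ on $T$.

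We use this bound when $T$ touches a lattice line. Otherwise we use $|q-I_hq|\le Ch\sup_T|\nabla q|$. In both cases,
\begin{equation}\label{eq:interp}
 \norm{q-I_hq}^2_{L^2(T)}\le CA_T^2\int_Tg_h,\qquad g_h=\rho^{-14/15}r^{-2/3}\min\{1,h^2/r^2\}.
\end{equation}
In cylindrical coordinates about the lattice lines, integration over one unit cube gives
\begin{equation}\label{eq:gh}
 \int g_h\le Ch^{4/3},\qquad \int_{\rho<\delta}g_h\le C\delta^{1/15}h^{4/3},\qquad \int_{r>Lh}g_h\le CL^{-2/3}h^{4/3}.
\end{equation}
The first of these estimates and \eqref{eq:pyth} finish the proof.
\end{proof}

\subsection{The corner constant}

The constant in \eqref{eq:kappa} comes from a planar problem. Let $\Sigma=\{0<\theta<3\pi/2\}$, $\lambda=2/3$ and $S=r^\lambda\cos\lambda\theta$. Divide $\Sigma$ into unit squares and cut each square along a diagonal. Let $\mathcal P$ be the space of continuous piecewise linear functions, and let $\mathcal P_0$ be the subspace of those with bounded support. We write $I$ for nodal interpolation and put $Q_L=\Sigma\cap(-L,L)^2$ for integer $L$.

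\begin{lemma}[Corner constant]\label{lem:corner}
Let $\kappa_L=\min_{V\in\mathcal P}\norm{\nabla(S-V)}^2_{L^2(Q_L)}$. With $\kappa$ as in \eqref{eq:kappa},
\[
 \inf_{W\in\mathcal P_0}\norm{\nabla(S-IS-W)}^2_{L^2(\Sigma)}=\lim_{L\to\infty}\kappa_L=\kappa .
\]
\end{lemma}

\begin{proof}
On each square, the Dirichlet energy of $V\in\mathcal P$ is half the sum of its squared increments along the four sides. The Galerkin equations are thus the five-point equations, with even reflection at $\partial\Sigma$.

\emph{Step 1: a discrete power function.} Put $\alpha=(1+i)/2$. For a lattice point $x=x_1+ix_2$, the discrete exponential is
\[
 e(x,\zeta)=A^{x_1+x_2}B^{x_1-x_2},\qquad A=\frac{2-\zeta\alpha}{2+\zeta\alpha},\quad B=\frac{2-\zeta\bar\alpha}{2+\zeta\bar\alpha}.
\]
It solves the five-point equation, because $(A+A^{-1})(B+B^{-1})=4$. It also satisfies $e(x,8/\zeta)=e(\bar x,\zeta)$. For $x=re^{i\theta}\ne0$ with $\theta\in\R$, set $g(t)=e(x,te^{-i\theta})$ and
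\[
 F(x)=\frac{e^{i\lambda\theta}}{\Gamma(-\lambda)}\int_0^\infty(g(t)-1)\,t^{-\lambda-1}\,dt,\qquad F(0)=0 .
\]
This is an integral of $(e(x,\zeta)-1)\zeta^{-\lambda-1}$ along a ray. The function $e(x,\cdot)$ has no poles where $\re(\zeta x)\ge0$, so the ray may be rotated by up to $\pi/4$. One ray then serves for $x$ and its four neighbors. Hence $F$ solves the five-point equation at every $x\ne0$.

The function $g$ is unchanged by $\theta\mapsto\theta+\pi/2$ and is conjugated by $\theta\mapsto-\theta$. So $\re F$ is even about both sides of $\Sigma$. The Galerkin equation at the origin also holds, since $F(1)$ is real and
\[
 \tfrac12+\cos\tfrac\pi3+\cos\tfrac{2\pi}3+\tfrac12\cos\pi=0 .
\]
The function $U\in\mathcal P$ with nodal values $\re F$ therefore satisfies $\nabla U\perp\nabla\mathcal P_0$. The same is true of $S$.

\emph{Step 2: asymptotics.} Write $x=n_1\alpha_1+n_2\alpha_2$ with $n_j\ge0$, $\alpha_1=\pm\alpha$ and $\alpha_2=\pm\bar\alpha$. Then $g$ is a product of factors $(2-w)/(2+w)$, where $w=te^{-i\theta}\alpha_j$ and $\re w\ge0$. For $|w|\le2$, such a factor has modulus at most $e^{-\re w/2}$. Thus $|g(t)|\le e^{-rt/2}$ for $t\le\sqrt8$. Its logarithm is $-w-w^3/12+O(w^5)$, and $\alpha_j^3=-\bar\alpha_j/2$. Hence, uniformly for $0\le t\le\sqrt8$,
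\[
 g(t)=e^{-rt}\bigl(1+\tfrac1{24}rt^3e^{-4i\theta}\bigr)+O(t^4e^{-rt/4}).
\]
Since $g(8/t)=\overline{g(t)}$, we also have
\[
 \int_{\sqrt8}^\infty g\,t^{-\lambda-1}\,dt=8^{-\lambda}\int_0^{\sqrt8}\bar g\,t^{\lambda-1}\,dt .
\]
Term-by-term integration now gives, at the nodes and with $S_-=r^{-\lambda}\cos\lambda\theta$,
\begin{equation}\label{eq:U}
 U=S+bS_-+b'r^{-4/3}\cos\tfrac{10\theta}3+O(r^{-8/3}),\qquad
 b=\frac{\Gamma(\lambda)}{8^{\lambda}\Gamma(-\lambda)}=-\frac\kappa\pi ,
\end{equation}
for a constant $b'$.

\emph{Step 3: the energy of $U-S$.} Let $\Gamma_L=\partial Q_L\setminus\partial\Sigma$. Sum by parts and use the five-point equation on $\Gamma_L$. This shows that $\norm{\nabla U}^2_{L^2(Q_L)}$ is the trapezoidal sum, over the sides of $\Gamma_L$, of
\[
 U(x)\cdot\tfrac12\bigl(U(x+\nu)-U(x-\nu)\bigr).
\]
Put $\tilde U=S+bS_-$. By \eqref{eq:U}, $U=\tilde U+O(L^{-4/3})$ on $\Gamma_L$, and the central difference equals $\partial_\nu\tilde U+O(L^{-7/3})$. The trapezoidal rule for $\tilde U\partial_\nu\tilde U$ has error $O(L^{-2/3})$. Applying Green's formula to the terms that contain $\nabla S$, we obtain
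\begin{align*}
 \norm{\nabla(U-S)}^2_{L^2(Q_L)}
 &=\int_{\Gamma_L}\bigl(\tilde U\partial_\nu\tilde U-2\tilde U\partial_\nu S+S\partial_\nu S\bigr)+O(L^{-2/3})\\
 &=b\int_{\Gamma_L}\bigl(S\partial_\nu S_--S_-\partial_\nu S\bigr)+O(L^{-2/3}).
\end{align*}
The last integral may be moved to a circular arc, where it equals $-2\lambda\cdot\frac{3\pi}4=-\pi$. Thus $\norm{\nabla(U-S)}^2_{L^2(\Sigma)}=\kappa$.

\emph{Step 4: minimality.} Every $V\in\mathcal P$ of finite energy is a limit in energy of elements of $\mathcal P_0$: truncate its nodal values, and then multiply them by a logarithmic cutoff. So $\nabla(S-U)\perp\nabla V$ for all such $V$, and $U$ minimizes $\norm{\nabla(S-V)}_{L^2(\Sigma)}$ over $\mathcal P$. Since $U-IS$ has finite energy, the infimum in the lemma equals $\kappa$.

The numbers $\kappa_L$ increase and are at most $\kappa$. Normalize their minimizers to vanish at the origin. A subsequence then converges at every node to some $V\in\mathcal P$ with $\norm{\nabla(S-V)}^2_{L^2(\Sigma)}\le\lim\kappa_L$. Hence $\lim\kappa_L=\kappa$.
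\end{proof}

\subsection{The leading error term}

\begin{theorem}[Leading term]\label{thm:leading}
Let $\Omega$ be a lattice domain and let $k=1$. Use lowest-order N\'ed\'elec elements of the first kind on the Kuhn mesh. Then
\[
 \lim_{h\to0}h^{-4/3}(M_h-M)=\frac{\pi\,\Gamma(2/3)}{6\,\Gamma(1/3)}\,\mathcal K ,
\]
and the matrix $\mathcal K$ of \eqref{eq:K} is positive definite.
\end{theorem}

\begin{proof}
Positive definiteness follows from Theorem~\ref{thm:forced}. By \eqref{eq:pyth} and polarization, it remains to show that $h^{-4/3}\norm{q-q_h}^2\to\kappa\,\mathcal E(q)$.

Each re-entrant unit edge $e$ has a coordinate $y\in(0,1)$, and $K_e$ is a scalar function of $y$. The mesh projects along $e$ onto a planar mesh as in Lemma~\ref{lem:corner}, scaled by $h$. Each tetrahedron lies over a single triangle. Consider the tubes $N_e=hQ_L\times(\delta,1-\delta)$. For fixed $L$ and $\delta$ they are disjoint when $h$ is small, and on them
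\begin{equation}\label{eq:tube}
 q=K_e(y)\nabla S+O(1).
\end{equation}
A term $O(1)$ has norm $O(h)=o(h^{2/3})$ in $L^2(N_e)$. Fix functions $\eta_e\in C_c^\infty(0,1)$, and take $\delta$ so small that their supports lie in $(\delta,1-\delta)$.

\emph{Upper limit.} Choose $W_e\in\mathcal P_0$, and take $L$ so large that $W_e$ vanishes outside $Q_L$. Let $w_h$ be the nodal interpolant of $\sum_eh^{2/3}\eta_e(y)W_e(x/h)$. The field $v=I_hq+\nabla w_h$ is a competitor in \eqref{eq:pyth}. Freezing $K_e$ and $\eta_e$ on each tetrahedron and using \eqref{eq:tube}, we find on $N_e$ that
\[
 q-v=h^{-1/3}\bigl[K_e(y)\nabla(S-IS)-\eta_e(y)\nabla W_e\bigr](x/h)+O(1).
\]
On the corresponding tubes around the other lattice segments, $q-v=O(1)$. On the rest of $\Omega$ we use \eqref{eq:interp} and \eqref{eq:gh}. Thus
\[
 \limsup_{h\to0}\frac{\norm{q-q_h}^2}{h^{4/3}}\le\sum_e\norm{K_e\nabla(S-IS)-\eta_e\nabla W_e}^2_{L^2(\Sigma\times e)}+C(\delta^{1/15}+L^{-2/3}).
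\]
Let $\delta\to0$ and $L\to\infty$, and then let $\eta_e\to K_e$ in $L^2(e)$. Taking the infimum over $W_e$ gives the bound $\kappa\,\mathcal E(q)$, by Lemma~\ref{lem:corner}.

\emph{Lower limit.} Fix $e$, and let $V_L$ attain $\kappa_L$. On $N_e$ define the transverse field
\[
 Y=h^{-1/3}\eta_e(y)\,[\nabla(S-V_L)](x/h).
\]
The planar field $\nabla(S-V_L)$ is orthogonal to $\nabla\mathcal P$ on $Q_L$. Hence, by \eqref{eq:tube},
\begin{equation}\label{eq:Y}
 \norm Y^2=h^{4/3}\kappa_L\norm{\eta_e}^2,\qquad \ip qY=h^{4/3}\kappa_L\int_e\eta_eK_e+O(h^{5/3}).
\end{equation}
On $N_e$ we have $q_h=\nabla\psi_h$, with $\psi_h$ continuous and piecewise linear.

Use the lattice axes as coordinates, and let $x_i$ be a transverse one. In the Kuhn mesh, the tetrahedron containing a point is determined by the order of the fractional parts of its coordinates divided by $h$. On it, $\partial_i\psi_h$ is the difference quotient along the one edge parallel to the $i$th axis. So for almost every $x$, the function $y\mapsto\partial_i\psi_h(x,y)$ jumps only where $y\equiv x_i\pmod h$. It is therefore constant on intervals of length $h$, each containing one mesh level $jh$, and
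\[
 \int\eta_e\nabla_x\psi_h\,dy=h\sum_j\eta_e(jh)\nabla_x\psi_h(x,jh)+O(h)\int_\delta^{1-\delta}|q_h|\,dy .
\]
The sum is the gradient of a planar finite element function, so it does not contribute to $\ip{q_h}Y$. Thus $|\ip{q_h}Y|\le Ch^{5/3}\norm{q_h}=O(h^{5/3})$. By \eqref{eq:Y} and Cauchy--Schwarz,
\[
 \liminf_{h\to0}h^{-4/3}\norm{q-q_h}^2_{L^2(N_e)}\ge\kappa_L\Bigl(\int_e\eta_eK_e\Bigr)^2\Big/\norm{\eta_e}^2 .
\]
Sum over the active edges, let $\eta_e\to K_e$, and let $L\to\infty$.
\end{proof}

\section{Optimal Control of the Periods}

\subsection{Error in the optimal actuator}

In \cite{source}, an actuator $a$ sets the periods through $c=Ga+c_0$. Assume that the actuator is unconstrained and that the state observation is the identity. Assume also that the target field is closed, with period vector $\pi_y$, and that the discrete problem uses a closed finite element target with the same periods. The balance law of \cite{source} then reads
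\begin{equation}\label{eq:balance}
 \alpha_{\rm top}a+G^T\bigl[w_yM(c-\pi_y)+w_\Pi(c-\pi_d)\bigr]=0 ,
\end{equation}
where $\alpha_{\rm top}>0$, the weights $w_y$ and $w_\Pi$ are nonnegative, and $\pi_d$ is the period target. The discrete optimum $(a_h,c_h)$ solves the same equation with $M_h$ in place of $M$. Put $A=\alpha_{\rm top}I+G^T(w_yM+w_\Pi I)G$.

\begin{corollary}[Actuator error]\label{cor:control}
Assume in addition that $w_y>0$, $\operatorname{rank}G=b_k$ and $c\ne\pi_y$. In the setting of Theorem~\ref{thm:lower}, $|a_h-a|\ge C^{-1}h_{\min}^{2\lambda_*}$. In the setting of Theorem~\ref{thm:rate}, $|a_h-a|$ is comparable to $h^{4/3}$. These constants also depend on the domain and the control data. In the setting of Theorem~\ref{thm:leading},
\[
 a_h-a=-\kappa\,w_y\,h^{4/3}A^{-1}G^T\mathcal K(c-\pi_y)+o(h^{4/3}),
\]
and the leading coefficient is nonzero.
\end{corollary}

\begin{proof}
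Subtracting \eqref{eq:balance} from its discrete version gives
\[
 A(a_h-a)=-w_yG^T(M_h-M)(c_h-\pi_y),
\]
and $G^T$ is injective. If $|c_h-\pi_y|<\frac12|c-\pi_y|$, then $|a_h-a|$ is bounded below by a constant. Otherwise it is bounded below by a multiple of the least eigenvalue of $M_h-M$. This proves the lower bounds. On Kuhn meshes $M_h\to M$, and hence $c_h\to c$. The remaining statements follow from Theorems~\ref{thm:rate} and~\ref{thm:leading}.
\end{proof}

\subsection{Comparison with the two-hole experiment}

The following is a consistency check and plays no part in the proofs. The slab of \cite{source} has thickness $1/4$ and two square holes of side $1/4$. It becomes a lattice domain after dilation by $8$, and \eqref{eq:kappa} is invariant under dilation. The reported cell counts are those of Kuhn meshes. For $1/h=8,16,24,32$, the reported values of $100M_{11}$ are $4.1854$, $3.9602$, $3.8980$ and $3.8701$. The successive difference quotients of $M_{11}$ with respect to $h^{4/3}$ are
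\[
 0.0597,\qquad 0.0600,\qquad 0.0606 .
\]

To estimate $\mathcal K_{11}$, replace the cross-section by the exterior of the first hole. This square has logarithmic capacity $R\approx0.14754$. For unit circulation, the Schwarz--Christoffel map gives $|K|=(2\pi)^{-1}(3/(4R))^{2/3}\approx0.4705$ at each of its corners. The four edges have total length one, so $\kappa\mathcal K_{11}\approx0.0586$. This estimate neglects the outer wall and the second hole. It lies within four percent of the observed quotients, with no fitted parameter.

\section{Conclusion}

On a Euclidean Lipschitz polyhedron, a harmonic form of positive degree is determined by its leading edge intensities. This is the sense in which topology forces a singularity. It does not single out an edge, and for circulation classes on rectilinear slabs it fails in suitable smooth media.

On lattice domains with Kuhn meshes, the order $4/3$ observed in \cite{source} holds for every nonzero circulation class and every nonzero flux class. For lowest-order edge elements the coefficient of $h^{4/3}$ is an explicit constant times $\mathcal K$, and it never vanishes, so extrapolation at this order removes the leading error. We have not determined the leading term for Raviart--Thomas elements. Nor have we found the best power of $\ell$ in Theorem~\ref{thm:rate}; dilating a fixed domain shows that $\ell^{-2}$ can at best be improved to $\ell^{-4/3}$.

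\end{document}
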